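# Henig proper efficiency in semialgebraic set optimization with compact values: decidable with convexity, undecidable without it

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine limits to the characterization of the Henig proper solutions introduced by Huerga, Jiménez and Novo, for set optimization problems with semialgebraic data, compact values and the Pareto cone. We construct a polynomial problem with three criteria and at most three points in each value for which Henig properness of a rational minimal solution is undecidable, and in fact $\Sigma^0_2$-complete. Neither number can be lowered, and no finite-valued semialgebraic problem is harder. For convex problems we prove that the set of Henig proper solutions is semialgebraic and computable from the data. Nevertheless, we give a convex problem with four criteria that has a Henig proper minimal solution for which no semialgebraic dilating cone works.

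**Keywords** Set optimization · Set criterion of solution · Henig proper efficiency · Dilating cone · Semialgebraic set · Undecidability

**Mathematics Subject Classification** 03D35 · 14P10 · 49J53 · 90C29

## 1 Introduction

Proper efficiency is meant to discard the efficient solutions of a vector problem that have unbounded trade-offs (Geoffrion [6]). Henig [8] expressed this geometrically, by asking for efficiency with respect to some cone that dilates the ordering cone. Efficiency persists when the cone shrinks. Hence, in finite dimensions, it is enough to try a standard one-parameter family of cones $K_\eta$.

With the set criterion of Kuroiwa [13], the values of a set-valued map are compared as sets. Huerga, Jiménez and Novo [9] carried Henig's idea to this setting. Their first notion asks for minimality with respect to some dilating cone, and they also define strict and weak variants. For a weak variant they obtain a scalarization [9, Theorem 3.2] and, under convexity, a Lagrange multiplier rule [9, Theorem 4.2]. The first notion is not characterized there, and the authors ask which of the notions is the most suitable.

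The difficulty is that minimality of a set need not persist when the cone shrinks. By [9, Example 3.2], the cones $K_\eta$ do not suffice. In that example, however, the values are unbounded, the point is not minimal, and a polyhedral cone works. Later, Huerga, Miglierina, Molho and Novo [10] compared and scalarized notions of Henig and Geoffrion type for polyhedral ordering cones. There are also algorithms for polyhedral convex problems [15] and for maps with finite values [3], but they do not address properness. We know of no published result on the decidability of the first notion of [9].

We study this notion for semialgebraic problems with compact values and the Pareto cone, and we obtain three results.

1. Without convexity it is undecidable, already at the minimal solutions of one polynomial problem with three criteria and at most three points per value (Theorem 3.1 and Corollary 3.1). Both numbers are optimal, and so is the degree of undecidability among finite-valued maps.
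2. With convexity it is decidable, in all dimensions (Theorem 4.1).
3. Even with convexity, a problem with four criteria may require a dilating cone that is not definable in any o-minimal structure (Theorem 4.2). So the reduction to the cones $K_\eta$, on which the multiplier rule of [9] rests, cannot be repaired by using a richer family of semialgebraic cones.

Several tools are borrowed. We use the regularization of Lasry and Lions [14] and lexicographic separation [7, 11]. Lemma 3.3 is a variant of the simulation of counter machines by one-dimensional maps in [12]. Lemma 4.2 is related to Klee's work on intersections of nonclosed convex sets [11]. Lemma 4.3 follows the idea, found in [2, 4], of describing a suitable subsequence by finitely many asymptotic data.

Section 2 fixes the setting and proves the upper bounds that match the first result. Section 3 contains the lower bound, Section 4 treats convex problems, and Section 5 gives the conclusions.

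## 2 Preliminaries and basic results

Let $Y=\mathbb R^m$ and $K=\mathbb R^m_+$. All cones contain $0$. As in [9], $\mathcal H_K$ is the family of pointed convex cones $K'$, closed or not, with $K\setminus\{0\}\subset\operatorname{int}K'$.

Let $\Theta$ be the unit simplex, $\bar{\mathbb B}$ the closed Euclidean unit ball, and $K_\eta:=\operatorname{cone}(\Theta+\eta\bar{\mathbb B})$ for $0<\eta<1/\sqrt m$. Each $K_\eta$ belongs to $\mathcal H_K$, and each member of $\mathcal H_K$ contains some $K_\eta$ [9, Lemma 2.1 and Remark 3.3].

### 2.1 Efficiency and proper efficiency with the set criterion

For a convex cone $K'$, we write $A\le^l_{K'}B$ if $B\subset A+K'$. A member $A$ of a family of sets is *$K'$-minimal* if every member $B$ with $B\le^l_{K'}A$ satisfies $A\le^l_{K'}B$.

Let $S\subset\mathbb R^n$, and let $F:S\rightrightarrows Y$ have nonempty compact values. We consider the problem
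$$\le^l_K\text{-}\min F(x)\quad\text{subject to }x\in S.\tag{SOP}$$
We denote by $\mathrm{Min}_l(F,S,K')$ the set of $x_0\in S$ such that $F(x_0)$ is $K'$-minimal among the values of $F$.

**Definition 2.1** ([9, Definition 3.1(i)]) A point $x_0$ is a *Henig proper solution* of (SOP), written $x_0\in\mathrm{He}_l(F,S,K)$, if $x_0\in\mathrm{Min}_l(F,S,K')$ for some $K'\in\mathcal H_K$. We then say that $K'$ *certifies* $x_0$.

These notions are invariant under linear isomorphisms of $Y$. So in the constructions we may take for $K$ any cone generated by a rational basis.

If $K'$ is a pointed convex cone and $A$ is finite and nonempty, a minimal element of $A$ shows that
$$A\not\subset A+k+K'\qquad\text{for all }k\in K'\setminus\{0\}.\tag{1}$$

### 2.2 Semialgebraic problems

A *formula* is built from polynomial inequalities with rational coefficients, using connectives and quantifiers over real variables. We call (SOP) *semialgebraic* if $S$ and the graph of $F$ are given by formulas.

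By the Tarski–Seidenberg theorem [1], an algorithm converts each formula into an equivalent one without quantifiers. In particular, sentences are decidable. A set attached to (SOP) is *effectively semialgebraic* if a formula for it can be computed from the data. A subset of $\mathbb R$ that is semialgebraic, or more generally definable in an o-minimal expansion of the real field, is a finite union of points and intervals [5].

**Remark 2.1** The other seven sets of proper solutions in [9, Definition 3.1 and Remark 3.1] are effectively semialgebraic for every semialgebraic (SOP). Four of them are defined through the cones $K_\eta$. The remaining three reduce to these by [9, Proposition 3.3 and Remark 3.2].

**Proposition 2.1** *Let (SOP) be semialgebraic. If $m\le2$, or if each value of $F$ has at most two points, then $\mathrm{He}_l(F,S,K)$ is effectively semialgebraic.*

*Proof* The case $m=1$ is trivial. For $m=2$, a member of $\mathcal H_K$ is an angular sector with each boundary ray included or not. So the quantifier over $K'$ is a quantifier over real variables.

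Now let the values have at most two points. We claim that $x_0\in S$ is Henig proper if and only if one of the following conditions holds for some $\eta$.

(a) If $x\in S$ and $F(x)\le^l_{K_\eta}F(x_0)$, then $F(x)=F(x_0)$.

(b) For some $a\in F(x_0)$, the convex cone $K''$ generated by $K_\eta$ and all the sets $F(x)-a$ with $a\in F(x)$ is pointed, and $(a-F(S))\cap K''=\{0\}$.

Both are given by formulas, the second by Carathéodory's theorem. In case (a), $K_\eta$ certifies $x_0$. In case (b), $F(x)\le^l_{K''}F(x_0)$ forces $a\in F(x)$, and then $F(x)\subset a+K''$. So $K''$ certifies $x_0$.

Conversely, let $K'\supset K_\eta$ certify $x_0$. Suppose that $F(x_0)$ consists of two $K'$-incomparable points. If $F(x)+K'=F(x_0)+K'$, both points are minimal in this set and hence belong to $F(x)$. This gives (a). Otherwise $F(x_0)\subset a+K'$ for some $a\in F(x_0)$. Then $a\in F(x)+K'$ implies $F(x)\subset a+K'$. Hence $K''\subset K'$, and pointedness gives (b). ∎

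A decision problem is in $\Sigma^0_2$ if it has the form $\exists i\,\forall N\,R$, with integer variables $i,N$ and a decidable relation $R$. It is *$\Sigma^0_2$-complete* if, in addition, every such problem reduces to it by a computable map. In that case neither its positive nor its negative instances can be enumerated by an algorithm.

**Proposition 2.2** *Let (SOP) be semialgebraic with finite values. Then membership of a rational point in $\mathrm{He}_l(F,S,K)$ is in $\Sigma^0_2$.*

*Proof* The finite fibres of a semialgebraic set have bounded size [5], so $|F(x)|\le r$ for some $r$. Fix $x_0\in S$ and a rational $\eta$. The pointed convex cones containing $K_\eta$ form a closed subset of the compact product space $\{0,1\}^Y$. For each $x\in S$, the implication
$$F(x)\le^l_{K'}F(x_0)\ \Rightarrow\ F(x_0)\le^l_{K'}F(x)$$
depends only on which of at most $2r^2$ differences belong to $K'$. So it is a closed condition on $K'$.

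By compactness, $x_0$ is Henig proper if and only if there is a rational $\eta$ such that, for all $N$, any $N$ of these implications hold for a common pointed convex cone $K'\supset K_\eta$. We may replace $K'$ by the cone generated by $K_\eta$ and those of the at most $2r^2N$ differences that lie in $K'$. Thus, for fixed $\eta$ and $N$, the condition is a sentence and is decidable. ∎

## 3 Undecidability of Henig proper solutions of (SOP)

In this section we show that Henig properness can express the long-term behaviour of a dynamical system.

**Definition 3.1** A *rational system* is a finite list of pairs $(I,T)$. Here $I=(\alpha,\beta)\subset[0,1]$ has rational endpoints, and $T\in\mathbb Q(s)$ has no pole on $[\alpha,\beta]$ and maps it into $[0,1]$. A set $P\subset[0,1]$ is *invariant* if $T(P\cap I)\subset P$ for each pair. The *orbit* $O(\sigma)$ is the least invariant set containing $\sigma$.

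Since the intervals are open, the closure of an invariant set is invariant.

We need two lemmas. The first one merges several maps into a single map on a cube. By a *polynomial triple* we mean a map $z\mapsto\{f_1(z),f_2(z),f_3(z)\}$, where the $f_i$ are polynomial maps with rational coefficients, not necessarily distinct.

**Lemma 3.1** *Let $F_0,\dots,F_J$, $J\ge1$, be polynomial triples on $[0,1]^3$. There is a polynomial triple $F$ on $[0,1]^4$ such that, for every pointed convex cone $K'\supset K$, one has $(0,z_0)\in\mathrm{Min}_l(F,[0,1]^4,K')$ if and only if $F_0(z_0)$ is $K'$-minimal among the values of $F_0,\dots,F_J$.*

*Proof* Write $F_j=\{f_{j1},f_{j2},f_{j3}\}$, $\tau_j:=j/J$ and $\omega(\tau):=\prod_j(\tau-\tau_j)^2$. Choose $\ell_j\in\mathbb Q[\tau]$ with $\ell_j(\tau_l)=\delta_{jl}$ and $\ell_j'(\tau_l)=0$, and a rational $e\in\operatorname{int}K$. Define $F$ by
$$f_i(\tau,z):=\sum_j\ell_j(\tau)f_{ji}(z)+M\omega(\tau)e.$$
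Then $F(\tau_j,\cdot)=F_j$, which gives the "only if" part.

If $\tau_l$ is a node nearest to $\tau$, then $|\ell_j(\tau)-\delta_{jl}|\le C\omega(\tau)$ for a constant $C$. Hence, for a large integer $M$,
$$F(\tau,z)\subset F_l(z)+\omega(\tau)e+K.$$
Let $A=F_0(z_0)$ be $K'$-minimal among the values of the $F_j$, and let $F(\tau,z)\le^l_{K'}A$. Then $F_l(z)\le^l_{K'}A$, so $F_l(z)\subset A+K'$ and $A\subset A+\omega(\tau)e+K'$. By (1), $\tau=\tau_l$. Therefore $A\le^l_{K'}F(\tau,z)$. ∎

The second lemma turns an invariant set into a cone. Let $Y=\mathbb R^2\times\mathbb R$, and call the last coordinate the *height*. For $p\in\mathbb R^2$ and $D\subset\mathbb R^2$, put $\hat p:=(p,1)$ and $C(D):=\{\lambda\hat p:\lambda\ge0,\ p\in D\}$. We work with
$$K:=C(\Delta),\qquad\Delta:=\operatorname{conv}\{(0,-20),(-\tfrac12,0),(\tfrac12,0)\},\qquad h(s):=\frac{180}{9+s^2}.$$
On $[-1,1]$ we have $18\le h\le20=h(0)$ and $h''(s)=1080(s^2-3)/(9+s^2)^3\le-2$.

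For each pair $(I,T)$ of a rational system, fix an integer Lipschitz constant $L\ge1$ of $T$ on $[\alpha,\beta]$, and put
$$w(s):=\frac{(s-\alpha)^2(\beta-s)^2}{2L^2}\in[0,1],\qquad s\in[\alpha,\beta].$$

**Lemma 3.2** *Let $P$ be nonempty, closed and invariant. There are functions $0\le u\le v\le4$ on $[-1,1]$ such that:*

*(i) $v$ vanishes exactly on $P$, and $w(s)v(T(s))\le u(s)$ for each pair $(I,T)$ and $s\in I$;*

*(ii) the set $D_P:=\{(s,t):|s|\le1,\ -h(s)-v(s)\le t\le h(s)-u(s)\}$ is compact and convex;*

*(iii) $K_P:=C(D_P)$ is a closed pointed convex cone containing $K$, and $K_P\in\mathcal H_K$ if $0\notin P$.*

*Proof* Let $d$ be the distance to $P$, and set
$$v:=d^2,\qquad u(s):=\sup_{y\in\mathbb R}\big(\tfrac12d(y)^2-(s-y)^2\big).$$
Since $d(y)\le d(s)+|s-y|$, we have $d^2/2\le u\le d^2$.

(i) Let $\kappa:=(s-\alpha)(\beta-s)$, which is at most $\min\{s-\alpha,\beta-s\}$. If $d(s)<\kappa$, a point of $P$ nearest to $s$ lies in $I$, so $d(T(s))\le Ld(s)$. Otherwise $\kappa\,d(T(s))\le\kappa\le d(s)$. In both cases $\kappa\,d(T(s))\le Ld(s)$, and squaring gives (i).

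(ii) The function $v(s)-s^2$ is an infimum of affine functions, and $u(s)+s^2$ is a finite supremum of affine functions on $\mathbb R$. As $h(s)+s^2$ is concave on $[-1,1]$, both $h+v$ and $h-u$ are concave and continuous there.

(iii) We have
$$[-1,1]\times[-18,14]\subset D_P\subset[-1,1]\times[-24,20].\tag{2}$$
The vertex $(0,-20)$ of $\Delta$ lies in $D_P$, and it is interior if $v(0)>0$. The other two vertices are always interior. ∎

**Theorem 3.1** *For every rational system there is a polynomial triple $F$ on $S=[0,1]^4$, with values in $\mathbb R^3$ ordered by $K=\mathbb R^3_+$, such that the points $x_\sigma:=(0,\sigma,0,0)$, $0<\sigma<1$, satisfy:*

*(i) $x_\sigma\in\mathrm{Min}_l(F,S,K)$;*

*(ii) $x_\sigma\in\mathrm{He}_l(F,S,K)$ if and only if $\inf O(\sigma)>0$. In that case a closed cone certifies $x_\sigma$.*

*Proof* We use the coordinates in which $K=C(\Delta)$. Let
$$b:=(0,1,0),\qquad c:=\tfrac1{50}(0,1,1),\qquad A:=\{0,b,c\}.$$
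For $(\sigma,\rho,\xi)\in[0,1]^3$, consider the following sets:

- $B_0:=\{0,\ b,\ c-\frac{\xi}{100}(0,\xi,1)\}$.
- $B_1:=\{0,\ b,\ \frac1{2h(\rho)}(\rho,h(\rho)-\xi,1)\}$.
- $B_2:=\{-\lambda\hat p,\ b\}$, where $p=(\sigma,-h(\sigma)-\xi)$ and $\lambda=\xi(9+\sigma^2)/1000$.
- For each pair $(I,T)$, $B_T:=\{-\lambda\hat p,\ b-\lambda w(s)\hat q\}$, where $s=\alpha+(\beta-\alpha)\rho$ and
$$p=\big(s,\ h(s)-\tfrac12w(s)\xi\big),\quad q=\big(T(s),\ -h(T(s))-\xi\big),\quad\lambda=\xi\,w(s)\pi(s).$$

Here $\pi\in\mathbb Q[s]$ is a small positive multiple of the square of the least common denominator of $h$, $T$ and $h\circ T$, so that $0<\pi\le1/100$ on $[\alpha,\beta]$.

For each $B$ in this list, $(\sigma,\rho,\xi)\mapsto\sigma b+B$ is a polynomial triple. Let $F$ be given by Lemma 3.1, with $F_0=\sigma b+B_0$. Fix $\sigma\in(0,1)$. Since $F_0(\sigma,0,0)=\sigma b+A$, it suffices to study the minimality of $\sigma b+A$ among the values of these triples.

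For any cone $K'$, the third point of $B_1$ lies in $\{0,b\}+K'$ if and only if
$$(\rho,h(\rho)-\xi,1)\in K'\quad\text{or}\quad(\rho,-h(\rho)-\xi,1)\in K'.\tag{3}$$

*Step 1. Let $P\ni\sigma$ be closed and invariant, and let $B$ be a listed set with parameters $(\sigma',\rho,\xi)$. If $\sigma'b+B\le^l_{K_P}\sigma b+A$, then $\sigma'=\sigma$ and $B$ is $B_0$, $B_1$ or $\{0,b\}$.*

Put $\delta:=\sigma-\sigma'$, so that $\delta b$ and $(1+\delta)b$ lie in $B+K_P$. If $B$ is $B_0$, $B_1$ or $\{0,b\}$, the only points of height zero in $B+K_P$ are $0$ and $b$. Hence $\delta=0$. It remains to exclude $B_2$ and $B_T$ with $\lambda>0$.

We have $\theta b\in-\lambda\hat p+K_P$ if and only if $p+(0,\theta/\lambda)\in D_P$. By (2), this forces $|\theta|\le45\lambda<1/2$. In the same way, $\theta b\in b-\lambda w(s)\hat q+K_P$ forces $|\theta-1|<1/2$, while $\theta b\in b+K_P$ forces $\theta=1$. So the first point of $B$ must dominate $\delta b$, and the second must dominate $(1+\delta)b$.

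For $B_2$, this gives $\delta=0$ and $(\sigma,-h(\sigma)-\xi)\in D_P$. That is impossible, as $v(\sigma)=0<\xi$. For $B_T$, it gives
$$u(s)\le\tfrac12w(s)\xi-\delta/\lambda,\qquad w(s)v(T(s))\ge w(s)\xi-\delta/\lambda.$$
Since $w(s)\xi>0$, this contradicts Lemma 3.2(i).

*Step 2. Proof of (i).* Let $\sigma'b+B\le^l_K\sigma b+A$. Step 1 applies with $P=[0,1]$, so $\sigma'=\sigma$ and $c\in B+K$. Now $c\notin\{0,b\}+K$, because $(0,1)$ and $(0,-49)$ are not in $\Delta$. The third point of $B_1$ has height at least $1/40$, which exceeds the height of $c$. The third point of $B_0$ lies in $c-K$ only if $\xi=0$. Hence $B=A$.

*Step 3. Sufficiency in (ii).* Let $\inf O(\sigma)>0$ and $P:=\operatorname{cl}O(\sigma)$. Then $K_P\in\mathcal H_K$. By Step 1, it suffices to check that $B_0,B_1\subset\{0,b\}+K_P$. The third point of $B_0$ is $(0,2-\xi^2,2-\xi)/100$, which lies in $K_P$ by (2). For $K'=K_P$, the first alternative in (3) holds if $\xi\ge u(\rho)$, and the second holds if $\xi\le v(\rho)$. One of them holds because $u\le v$.

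*Step 4. Necessity in (ii).* Let $K'\in\mathcal H_K$ certify $x_\sigma$. The sets $(\sigma\pm\varepsilon)b+A$ are competitors for small $\varepsilon>0$, so (1) gives $\pm b\notin K'$.

For small $\xi>0$ we have $(0,\xi,1)\in K'$, and hence $B_0\le^l_{K'}A$. By minimality, the third point of $B_0$ lies in $A+K'$. By pointedness it does not lie in $c+K'$. Hence that point, and with it $c$, lies in $\{0,b\}+K'$. So every listed set $B$ with first parameter $\sigma$ satisfies
$$\{0,b\}\subset B+K'\ \Rightarrow\ B\subset\{0,b\}+K'.\tag{4}$$
In particular, (3) holds for all $\rho,\xi\in[0,1]$.

Let $D:=\{p:\hat p\in K'\}$. When $\lambda>0$, we cannot have $p\in D$ in $B_2$, nor both $p,q\in D$ in $B_T$. Otherwise (4) would give $-\lambda\hat p\in\{0,b\}+K'$ with $\hat p\in K'$, contradicting pointedness or $-b\notin K'$.

Call $s\in[0,1]$ *marked* if $(s,-h(s)-\xi)\notin D$ for all $\xi\in(0,1]$. The sets $B_2$ show that $\sigma$ is marked. Let $s\in I$ be marked and let $\xi\in(0,1]$. By (3), applied to $s$ and $w(s)\xi/2$, the point $p$ of $B_T$ lies in $D$. Hence $q\notin D$, and so $T(s)$ is marked.

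Thus every point of $O(\sigma)$ is marked. But $(0,-h(0))\in\operatorname{int}D$, so no point near $0$ is marked. ∎

**Example 3.1** Take the Farey map, given by $s/(1-s)$ on $(0,\frac12)$ and $(1-s)/s$ on $(\frac12,1)$. Rational orbits are finite. The orbit of an irrational number with continued fraction $[0;a_1,a_2,\dots]$ consists of the numbers $[0;i,a_{k+1},a_{k+2},\dots]$ with $k\ge1$ and $1\le i\le a_k$.

So, along a segment of minimal solutions of a polynomial problem, $x_\sigma$ is Henig proper exactly when $\sigma$ is rational or has bounded partial quotients. This set and its complement are both dense in $(0,1)$. Hence $\mathrm{He}_l(F,S,K)$ is not definable in any o-minimal expansion of the real field.

**Lemma 3.3** *There is a rational system such that every $\Sigma^0_2$ problem reduces to the question whether $\inf O(\sigma)>0$, for rational $\sigma\in(0,1)$.*

*Proof* Deciding whether the $e$-th recursively enumerable set $W_e$ is finite is $\Sigma^0_2$-complete [17]. Fix a counter machine [16] that enumerates $W_e$ on input $e$. Whenever a new element appears, and only then, it executes an instruction $q_*$, which increments a counter that is never decremented. Add an unused counter with value $1$.

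Encode the counters as the exponents of distinct primes in an integer $\nu\ge2$. Each instruction $q$, other than halting, then has one of two forms, with $p$ prime:

- multiply $\nu$ by $p$ and go to $q'$;
- if $p\mid\nu$, divide by $p$ and go to $q'$, and otherwise go to $q''$.

The set $W_e$ is finite if and only if the values of $\nu$ at $q_*$ are bounded.

Give each instruction $q$ of the second form an auxiliary label $\bar q$. For each label $l$, choose an increasing rational affine map $\iota_l:[0,1]\to[0,1)$. We take the images pairwise disjoint and $\iota_{q_*}(0)=0$. For real $t>1$, represent $(l,t)$ by $\iota_l(1/t)$.

An instruction of the first form gives the rule $(q,t)\mapsto(q',pt)$ for $t>1$. One of the second form gives the rules
$$\begin{aligned}
(q,t)&\mapsto(\bar q,\ t+1/t)&&(t>1),\\
(\bar q,t)&\mapsto(\bar q,\ t-p)&&(t>p+1),\\
(\bar q,t)&\mapsto(q'',\ 1/(t-i))&&(i<t<i+1,\ i=1,\dots,p-1),\\
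(\bar q,t)&\mapsto(q',\ 1/(p(t-p)))&&(p<t<p+1/p).
\end{aligned}$$
In the variable $s=1/t$, these five maps are $s/p$, $s/(1+s^2)$, $s/(1-ps)$, $1/s-i$ and $p(1/s-p)$. They form a rational system with disjoint intervals.

Starting from $(q,\nu)$, the last four rules reach $(\bar q,i+1/\nu)$, where $1\le i\le p$ and $i\equiv\nu\pmod p$. They then produce the correct next configuration. Here we use that $p\mid\nu$ implies $\nu\ge2p$, because of the unused counter. So the orbit of the initial configuration accumulates at $0$ exactly when $W_e$ is infinite. ∎

Theorem 3.1, Lemma 3.3 and Proposition 2.2 give the main lower bound.

**Corollary 3.1** *There is a polynomial triple $F:[0,1]^4\rightrightarrows\mathbb R^3$ for which all the points $x_\sigma$, $0<\sigma<1$, are minimal with respect to $\mathbb R^3_+$, and deciding whether $x_\sigma$ is Henig proper, for rational $\sigma$, is $\Sigma^0_2$-complete.*

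**Remark 3.1** (i) By Proposition 2.1, three criteria and three points are both necessary.

(ii) Corollary 3.1 and Example 3.1 are unchanged if only closed dilating cones are allowed. They also apply to the set $\mathrm{He2}_l=\mathrm{He}_l\cap\mathrm{Min}_l$ proposed in [9, Remark 3.4].

(iii) For semialgebraic data, [9, Theorem 3.2] describes the weak Henig solutions as the points $x_0$ that minimize $\psi(\eta,x_0,\cdot)$ for some $\eta$, with $\psi$ semialgebraic. By Example 3.1, $\mathrm{He}_l$ has in general no such description, even with several real parameters and with $\psi$ definable in an o-minimal structure.

## 4 Henig proper solutions of a convex (SOP)

We now add the convexity assumption under which the multiplier rule of [9] is obtained.

**Definition 4.1** Problem (SOP) is *convex* if $S$ is convex and, for all $x,x'\in S$ and $\lambda\in[0,1]$,
$$\lambda F(x)+(1-\lambda)F(x')\subset F(\lambda x+(1-\lambda)x')+K.$$

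In this case each set $F(x)+K$ is convex. We shall describe a certifying cone by a sequence of simple cones, and then describe that sequence by finitely many real numbers. Three lemmas are needed.

For an invertible $m\times m$ matrix $H$, let $L_H$ be the set of $y\in Y$ such that $Hy$ is lexicographically nonnegative. This is a pointed convex cone with $L_H\cup(-L_H)=Y$. Every nonempty compact set has a least element in the corresponding order.

**Lemma 4.1** *Let $K'$ be a pointed convex cone. Then $K'\subset L_H$ for some $H$. Moreover, for every nonempty convex set $B$,*
$$B+K'=\bigcap\{B+L_H:\ K'\subset L_H\}.$$

*Proof* The cone $K'$ lies in a closed half-space through $0$. Take its inner normal as the first row of $H$, and repeat the argument inside the boundary hyperplane.

For the second assertion, let $y\notin B+K'$. If $k+\lambda(b-y)+k'+\lambda'(b'-y)=0$ with $k,k'\in K'$, $b,b'\in B$ and $\lambda,\lambda'\ge0$, then $\lambda=\lambda'=0$, and so $k=k'=0$. Thus the convex cone $K'+\operatorname{cone}(B-y)$ is pointed and lies in some $L_H$. Then $B-y\subset L_H\setminus\{0\}$, so $y\notin B+L_H$. ∎

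The next lemma replaces Helly's theorem for sets that need not be closed. Put $N_d:=(d+1)(d+2)$.

**Lemma 4.2** *Let $B$ be a bounded convex set of dimension at most $d$, and let $\mathcal C$ be a nonempty family of convex sets with $B\cap\bigcap\mathcal C=\emptyset$. There are nonempty subfamilies $\mathcal C_k$, $k\in\mathbb N$, each with at most $N_d$ members, such that every point of $B$ lies in $\bigcap\mathcal C_k$ for only finitely many $k$.*

*Proof* This is clear if $B$ has at most one point. Otherwise we work in the affine hull of $B$ and use induction on its dimension.

Let $J:=\bigcap_{C\in\mathcal C}\operatorname{cl}(B\cap C)$. An interior point of $J$ would belong to each of the convex sets $B\cap C$. Hence $J\subset\{\ell=0\}$ for some nonconstant affine function $\ell$.

By Helly's theorem, some $d+1$ or fewer of the compact convex sets $\operatorname{cl}(B\cap C)\cap\{\ell\ge1/k\}$ have no common point. The same holds with $\{\ell\le-1/k\}$. Add the corresponding members of $\mathcal C$ to the $k$-th subfamily given by induction for $B\cap\{\ell=0\}$. This suffices, since $N_{d-1}+2(d+1)=N_d$. ∎

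In the following lemma, $y$, $z$ and $u$ denote tuples of real variables.

**Lemma 4.3** *(i) Given a formula $\Omega(y,u)$, every sequence $(u_k)$ has a subsequence along which, for each $y$, the truth value of $\Omega(y,u_k)$ is eventually constant.*

*(ii) Given formulas $\Phi$ and $\Psi$, one can compute a formula in $z$ that expresses the existence of a sequence $(u_k)$ such that*

- *$\Phi(z,u_{k_1},\dots,u_{k_r})$ holds whenever $k_1<\dots<k_r$, and*
- *for each $y$, $\Psi(z,y,u_k)$ holds for all large $k$.*

*Proof* For an orthonormal list $E=(e_1,\dots,e_p)$ in a Euclidean space and $\varepsilon>0$, put
$$\Gamma(E,\varepsilon):=\Big\{\sum_i\lambda_ie_i:\ \lambda_i>0\text{ for all }i,\ \ \lambda_{i+1}\le\varepsilon\lambda_i\text{ for }i<p\Big\}.$$
For the empty list this set is $\{0\}$. Write $v_k\to E$ if, for each $\varepsilon>0$, eventually $v_k\in\Gamma(E,\varepsilon)$.

Every sequence $(v_k)$ has a subsequence with $v_k\to E$ for some $E$. If $v_k=0$ infinitely often, take the empty list. Otherwise arrange that $v_k/\|v_k\|$ converges to some $e_1$, and apply induction on the dimension to the projections onto $e_1^\perp$.

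If $v_k\to E$ and $\Lambda$ is a linear form, the sign of $\Lambda(v_k)$ is eventually that of the first nonzero number among $\Lambda(e_1),\dots,\Lambda(e_p)$. It is eventually zero if all of them vanish.

We may assume that the given formulas have no quantifiers. Let $D$ bound their degrees, and let $v(u)$ be the vector of all monomials in $u$ of degree at most $D$. Each polynomial in $\Omega(y,u)$ is a linear form in $v(u)$, with coefficients polynomial in $y$. The sign rule therefore yields a quantifier-free formula $\Omega^*(y,E)$ that gives the eventual truth value of $\Omega(y,u_k)$ whenever $v(u_k)\to E$. This proves (i).

This operation does not raise the degrees in the other variables. So we can apply it to $\Phi$ successively in $u_r,u_{r-1},\dots,u_1$, with the same $E$. We obtain a formula $\Phi^*(z,E)$ for the iterated eventual truth value of $\Phi$. We claim that the required formula is
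$$\exists E\ \Big[\big(\forall\varepsilon>0\ \exists u:\ v(u)\in\Gamma(E,\varepsilon)\big)\ \wedge\ \Phi^*(z,E)\ \wedge\ \forall y\ \Psi^*(z,y,E)\Big],$$
where the finitely many possible lengths of $E$ are handled by a disjunction.

Necessity follows by passing to a subsequence. Conversely, choose $u_k$ with $v(u_k)\in\Gamma(E,1/k)$. The condition on $\Psi$ then holds along every subsequence. Call $(k_1,\dots,k_j)$ *good* if the iterated eventual truth value of $\Phi$ in the remaining $r-j$ indices is "true". The empty tuple is good. A good tuple with $j<r$ stays good when any sufficiently large index is appended. Choosing indices one at a time, we obtain a subsequence whose increasing tuples of length at most $r$ are all good. ∎

**Theorem 4.1** *Let (SOP) be semialgebraic and convex, with compact values and $K=\mathbb R^m_+$. Then $\mathrm{He}_l(F,S,K)$ is effectively semialgebraic. In particular, Henig properness of a rational point is decidable, uniformly in the data.*

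*Proof* Let $r:=N_m$. Let $U$ be the set of tuples of $2nN_n$ invertible matrices, and put $P(u):=\bigcap_{H\in u}L_H$ for $u\in U$. We claim that $x_0\in S$ is Henig proper if and only if there are $\eta$, an affine subspace $V\subset\mathbb R^n$ and $u_\infty,u_1,u_2,\ldots\in U$ such that the cones $P_k:=P(u_k)$ satisfy:

(a) $K_\eta\subset P_k$ for all $k\in\mathbb N$;

(b) for each $y\in Y$ and all large $k$, $y\in P_k$ if and only if $y\in P_\infty$;

(c) for each $x\in S\setminus V$ and all large $k$, $F(x_0)\not\subset F(x)+P_k$;

(d) $F(S\cap V)\subset F(x_0)+(P_\infty\cap P_{k_1}\cap\dots\cap P_{k_r})$ whenever $k_1<\dots<k_r$.

The theorem follows from the claim and Lemma 4.3(ii), applied with $z=(x_0,\eta,V,u_\infty)$, where $V$ is given by $n$ affine equations.

*Necessity.* Let $K'\supset K_\eta$ certify $x_0$. For each $H$ with $K'\subset L_H$, put
$$C_H:=\{x\in S:F(x_0)\subset F(x)+L_H\}.$$
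These sets are convex and contain $x_0$. By Lemma 4.1, applied to $F(x)+K$, their intersection is
$$Z:=\{x\in S:F(x)\le^l_{K'}F(x_0)\}.$$
Let $V$ be the affine hull of $Z$. We first show that
$$F(S\cap V)\subset F(x_0)+K'.\tag{5}$$

Let $x\in S\cap V$ and $y\in F(x)$. Take $x_1$ in the relative interior of $Z$, and $\lambda\in(0,1)$ with $x_2:=(1-\lambda)x_1+\lambda x\in Z$. Given $L_H\supset K'$, let $a$ be the least element of $F(x_0)$ for $L_H$. Since $a\in F(x_1)+K'$, convexity and minimality give
$$(1-\lambda)a+\lambda y\in F(x_2)+K'\subset F(x_0)+K'\subset a+L_H.$$
Hence $y\in a+L_H\subset F(x_0)+L_H$. Lemma 4.1 now gives (5).

The complement of $V$ is a union of at most $2n$ open half-spaces. Intersect each of them with $S\cap\{x:\|x-x_0\|\le1\}$, and apply Lemma 4.2 to the family $(C_H)$. We obtain tuples $u_k\in U$ with $K'\subset P_k$ such that each $x\in S\setminus V$ with $\|x-x_0\|\le1$ is eventually outside $\bigcap_{H\in u_k}C_H$. (If $V=\mathbb R^n$, any tuples with $K'\subset P_k$ will do.) These intersections are convex and contain $x_0$, so the same holds for every $x\in S\setminus V$. This gives (a) and (c).

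By Lemma 4.3(i), we may assume that the cones $L_H$ in each position of the tuple converge pointwise. Each limit $Q$ is a pointed convex cone with $Q\cup(-Q)=Y$. By Lemma 4.1 it lies in some $L_H$, and hence equals it. This gives $u_\infty$ and (b). Finally $K'\subset P_\infty$, so (d) follows from (5).

*Sufficiency.* By (a), $K':=\bigcap_{k\in\mathbb N}P_k$ belongs to $\mathcal H_K$. By (c), $F(x)\le^l_{K'}F(x_0)$ implies $x\in V$. So it is enough to prove (5).

Suppose that $y\in F(S\cap V)$ and $y\notin F(x_0)+K'$. Since $\operatorname{conv}F(x_0)\subset F(x_0)+K$, the bounded convex set $B:=y-\operatorname{conv}F(x_0)$ misses $K'$. Apply Lemma 4.2 to $B$ and the family $(P_k)$. The resulting subfamilies are given by $r$-tuples of indices. After passing to a subsequence, each of the $r$ indices is constant or tends to infinity.

By (d), some point of $B$ lies in $P_\infty$ and in all the cones with constant index. By (b), it eventually lies in the other cones too. This contradicts the choice of the subfamilies. ∎

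One might expect an easier proof, by a search through polyhedral or semialgebraic cones. The next result shows that no such search can succeed.

**Theorem 4.2** *There is a convex semialgebraic (SOP), with $S=[-1,1]\times[0,1]^3$, $K=\mathbb R^4_+$ and $F$ compact-valued and Hausdorff continuous, such that:*

*(i) $0\in\mathrm{Min}_l(F,S,K)$, and a closed cone in $\mathcal H_K$ certifies $0$;*

*(ii) no cone that certifies $0$ is definable in an o-minimal expansion of the real field. In particular, none is polyhedral or semialgebraic, even with real coefficients.*

*Proof* Let $Y$ be the space of affine functions on $\mathbb R^3$, and consider the tetrahedron
$$\Delta:=\{w\in\mathbb R^3:\ w_1\le2,\ w_2\ge-2,\ w_3\ge-2,\ w_2+w_3-w_1\le4\}.$$
It contains $[-1,1]^3$ in its interior. For $W\subset\Delta$, let $K_W:=\{y\in Y:y\ge0\text{ on }W\}$. Put $K:=K_\Delta$. Evaluation at the vertices identifies $(Y,K)$ with $(\mathbb R^4,\mathbb R^4_+)$.

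Write $t_+:=\max\{t,0\}$ and $r_\theta(w):=(w_2-w_1^2)^2+(w_3-\theta)^2$. Define
$$\begin{aligned}
g(x,w):={}&x_1w_3+x_2(x_2+w_1-2)\big(w_1^5-r_0(w)\big)_+^3\\
&+x_3(1+w_3)^2\big(x_3(w_1)_+^5-w_1^6-r_1(w)\big)\\
&+x_4(1-w_3)^2\big(x_4(w_1)_+^5-w_1^6-r_{-1}(w)\big).
\end{aligned}$$
This function is semialgebraic, of class $C^2$ and convex in $x$, and $g(0,\cdot)=0$. Fix an integer $M$ such that $\varphi_x(w):=g(x,w)-M\|w\|^2$ is strictly concave on $\Delta$ for all $x\in S$. Let $y_{x,w}\in Y$ be the affine function tangent to $\varphi_x$ at $w$, and set
$$F(x):=\{y_{x,w}:w\in\Delta\}.$$
The map $F$ is semialgebraic, compact-valued and Hausdorff continuous.

For every nonempty compact convex $W\subset\Delta$,
$$F(x)+K_W=\{y\in Y:y\ge\varphi_x\text{ on }W\}.\tag{6}$$
The inclusion "$\subset$" follows from concavity. Conversely, let $y\ge\varphi_x$ on $W$, and let $w$ minimize $y-\varphi_x$ on $W$. The first-order condition gives $y-y_{x,w}\in K_W$.

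By (6) with $W=\Delta$, the problem is convex. Also by (6),
$$F(x)\le^l_{K_W}F(x')\iff g(x,\cdot)\le g(x',\cdot)\text{ on }W.\tag{7}$$

(i) For $\theta=\pm1$, let $T_\theta:=\{0\}\cup\{4^{-k}:k\ge4,\ (-1)^k=\theta\}$, and put
$$W_0:=\operatorname{conv}\{(t,t^2,\theta):\ \theta=\pm1,\ t\in T_\theta\}.$$
This is a compact subset of $\operatorname{int}\Delta$ with nonempty interior. So $K_{W_0}$ is a closed member of $\mathcal H_K$.

We claim that $r_0(w)\ge w_1^5$ on $W_0$. Since $0\le w_1\le1/256$, this is clear if $w_1=0$ or $|w_3|\ge1/2$. Otherwise, write $w$ as a convex combination of the generators. Each sign $\theta$ has total weight at least $1/4$, and $(w_1/2,3w_1/2)$ misses one of the two sets $T_\theta$. The number $w_2-w_1^2$ is the variance of $t$ under these weights, so it is at least $w_1^2/16$. Hence $r_0(w)\ge w_1^4/256\ge w_1^5$. In particular, the term of $g$ containing $x_2$ vanishes on $W_0$.

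Suppose that $g(x,\cdot)\le0$ on $W_0$. At $(0,0,\pm1)$ we have $g=\pm x_1$, so $x_1=0$. At $(t,t^2,1)$ with $t\in T_1$ we then have $g=4x_3t^5(x_3-t)$, and small $t>0$ gives $x_3=0$. Likewise $x_4=0$. Thus $g(x,\cdot)=0$ on $W_0$, and $K_{W_0}$ certifies $0$ by (7).

If $g(x,\cdot)\le0$ on all of $\Delta$, then the point $(2,4,0)\in\Delta$ gives $x_2=0$ as well. So $0\in\mathrm{Min}_l(F,S,K)$.

(ii) Let $K'\in\mathcal H_K$ certify $0$, and let
$$W:=\{w\in\Delta:\ y(w)\ge0\text{ for all }y\in K'\}.$$
Every nonzero linear functional that is nonnegative on $K'$ is a positive multiple of the evaluation at a point of $W$. So $W$ is nonempty, compact and convex. The function $2-w_1$ belongs to $K\setminus\{0\}\subset\operatorname{int}K'$, and is therefore positive on $W$.

Since $K'$ may fail to be closed, we use the following fact in place of (7).

(∗) *Let $x\in S$ satisfy $g(x,\cdot)\le0$ on $W$, with $\nabla_wg(x,w)=0$ at each zero $w\in W$. Then $g(x,\cdot)=0$ on $W$.*

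To prove it, suppose that some $y\in F(0)$ lies outside the convex set $F(x)+K'$. Separation gives $w\in W$ with
$$y(w)\le\varphi_x(w)\le\varphi_0(w)\le y(w).$$
Strict concavity gives $y=y_{0,w}$, and the gradient condition gives $y_{0,w}=y_{x,w}\in F(x)$, a contradiction. Hence $F(x)\le^l_{K'}F(0)$. By minimality, $F(0)\le^l_{K'}F(x)$. As $K'\subset K_W$, (7) gives $g(x,\cdot)\ge0$ on $W$. This proves (∗).

We apply (∗) three times. First, $x=(\pm1,0,0,0)$ shows that $w_3$ cannot have a constant nonzero sign on $W$. So $W$ contains a point $\bar w$ with $\bar w_3=0$.

Second, take $x=(0,\varepsilon,0,0)$ with $0<\varepsilon\le1$ and $\varepsilon<\min_W(2-w_1)$. This gives
$$r_0(w)\ge w_1^5\quad\text{for all }w\in W.\tag{8}$$

Third, let $\varepsilon\in(0,1]$, and suppose that $w_1^6+r_1(w)\ge\varepsilon w_1^5$ on $W$. For $x=(0,0,\varepsilon/2,0)$ we get
$$g(x,w)\le-\tfrac\varepsilon4(1+w_3)^2\big(w_1^6+r_1(w)\big)\quad\text{on }W.$$
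A zero in $W$ must satisfy $w_3=-1$ or $w=(0,0,1)$, and the gradient vanishes at such points. But $g(x,\bar w)<0$, contradicting (∗). So some $w\in W$ satisfies $w_1^6+r_1(w)<\varepsilon w_1^5$. It follows that $0<w_1<\varepsilon$ and $r_1(w)<w_1^5$. The same argument applies to $x_4$ and $r_{-1}$.

Consequently, both sets
$$I_\theta:=\{w_1:\ w\in W,\ r_\theta(w)<w_1^5\}\subset(0,\infty),\qquad\theta=\pm1,$$
accumulate at $0$. They are disjoint. Indeed, if $w,w'\in W$ witness $t\in I_1$ and $t\in I_{-1}$ respectively, then
$$r_0\big(\tfrac12(w+w')\big)\le\tfrac12\big(r_1(w)+r_{-1}(w')\big)<t^5,$$
contrary to (8). Hence $I_1$ is not a finite union of points and intervals. Since $I_1$ is first-order definable from $K'$ over the real field, (ii) follows. ∎

## 5 Conclusions

For semialgebraic problems with compact values and the Pareto cone, seven of the eight notions in [9, Definition 3.1 and Remark 3.1] are always decidable. The remaining one, which is the direct translation of Henig's definition, is decidable with two criteria, with two-point values, or under convexity. With three criteria and three-point values it can be $\Sigma^0_2$-complete, even among minimal solutions and with closed dilating cones. This is a concrete reason to prefer the strict and weak variants for nonconvex problems.

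Under convexity a finite characterization exists, but with four criteria it cannot in general be based on minimality with respect to a semialgebraic cone. We have not determined whether semialgebraic cones suffice for convex semialgebraic problems with three criteria. Nor have we tried to minimize the number of decision variables in the constructions.

## References

1. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
2. Bergsträßer, P., Ganardi, M., Lin, A.W., Zetzsche, G.: Ramsey quantifiers in linear arithmetics. Proc. ACM Program. Lang. 8, POPL (2024)
3. Bouza, G., Quintana, E., Tammer, C.: A steepest descent method for set optimization problems with set-valued mappings of finite cardinality. J. Optim. Theory Appl. 190, 711–743 (2021)
4. Bukh, B., Matoušek, J.: Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. Duke Math. J. 163, 2243–2270 (2014)
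5. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
6. Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. 22, 618–630 (1968)
7. Hausner, M., Wendel, J.G.: Ordered vector spaces. Proc. Amer. Math. Soc. 3, 977–982 (1952)
8. Henig, M.I.: Proper efficiency with respect to cones. J. Optim. Theory Appl. 36, 387–407 (1982)
9. Huerga, L., Jiménez, B., Novo, V.: New notions of proper efficiency in set optimization with the set criterion. J. Optim. Theory Appl. 195, 878–902 (2022)
10. Huerga, L., Miglierina, E., Molho, E., Novo, V.: On proper minimality in set optimization. Optim. Lett., doi:10.1007/s11590-023-02005-9 (2023)
11. Klee, V.: The structure of semispaces. Math. Scand. 4, 54–64 (1956)
12. Kurganskyy, O., Potapov, I., Sancho-Caparrini, F.: Reachability problems in low-dimensional iterative maps. Internat. J. Found. Comput. Sci. 19, 935–951 (2008)
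13. Kuroiwa, D.: The natural criteria in set-valued optimization. Surikaisekikenkyusho Kokyuroku 1031, 85–90 (1998)
14. Lasry, J.-M., Lions, P.-L.: A remark on regularization in Hilbert spaces. Israel J. Math. 55, 257–266 (1986)
15. Löhne, A., Schrage, C.: An algorithm to solve polyhedral convex set optimization problems. Optimization 62, 131–141 (2013)
16. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs (1967)
17. Soare, R.I.: Recursively Enumerable Sets and Degrees. Springer, Berlin (1987)
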